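# Solvability of Systems of Implicit Vector Variational Inequalities under Quasimonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study systems of generalized implicit vector variational inequalities with moving cones and an arbitrary index set in Hausdorff topological vector spaces. Al-Homidan, Ansari and Schaible solved such systems under a pseudomonotonicity condition which, for constant cones, decouples the inequalities. We keep their convexity, coercivity and closed graph assumptions and obtain a weak solution when each map is only quasimonotone and upper hemicontinuous in its own variable. For this we require a semicontinuity condition in the remaining variables, and cones that are pointed or independent of the own variable. With lower versions of the continuity assumptions we obtain a general solution, and hence a strong one. These results follow from theorems on securely quasimonotone, sign-continuous maps, which also cover the earlier pseudomonotone case. We do not assume local convexity, separability, interior points of the feasible sets, nonvanishing maps or solvability of a Minty problem.

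**Keywords** Systems of vector variational inequalities · Quasimonotonicity · Sign continuity · Moving cones · Weak, strong and general solutions · Maximal elements

## 1 Introduction

Systems of vector variational inequalities express the first-order conditions of games with several criteria per player. Without monotonicity, their solvability is known under joint continuity assumptions; see [2] and, for moving constraints, [3, 4]. In infinite dimensions such assumptions are severe, because they refer to a topology weak enough to provide compactness. Generalized monotonicity makes it possible to work with continuity along segments instead.

Al-Homidan, Ansari and Schaible [1] took this route for systems of generalized implicit vector variational inequalities (in short, SGIVVI), and obtained weak and strong solutions for pseudomonotone families. Their condition compares the $i$th map at two points that may differ in every component. As explained in Sect. 2, for constant cones this splits the system into independent problems. Other approaches impose a joint monotonicity condition on the whole family [5], or assume that each partial Minty problem of a finite scalar system is solvable [6, 7].

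For one scalar inequality, Aussel and Hadjisavvas [8] showed that quasimonotonicity suffices for upper sign-continuous operators with convex weak$^*$ compact values on weakly compact convex sets. Single vector problems are treated under generalized monotonicity or sign continuity in [9–11]. For systems, the closest result known to us is due to Aussel, Cao Van and Salas [12]; see also [13]. They assume quasimonotonicity of the components only and allow moving constraints, but they work with finitely many scalar inequalities, constraint sets with nonempty interior and nonzero values of the operators. Without such restrictions, a partial problem may have no Minty solution and its solution set may fail to be closed. Kakutani's theorem then does not apply to the solution maps, and limits of solutions need not be solutions.

The present paper solves quasimonotone SGIVVI without these restrictions. Section 2 states the problems and Sect. 3 lists the classical tools. In Sect. 4 we prove an auxiliary fixed point alternative. Section 5 contains the main results: under convexity and the coercivity condition of [1], a securely quasimonotone system has a weak solution if it is upper sign-continuous, and a general solution if it is lower sign-continuous. Under the continuity assumptions of Lemma 5.1, secure quasimonotonicity follows both from the pseudomonotonicity of [1] and from quasimonotonicity in the own variable. We deduce Theorems 5.3 and 5.4 of [1], read as in Remark 2.2, the latter with a stronger conclusion. We also admit moving constraints with open lower sections. The continuity condition of [12] differs from ours, so the theorems of that paper are not formally contained in those below.

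## 2 Formulations

All vector spaces are real, and $I$ is a nonempty set of any cardinality. For $i\in I$, the data are as follows.

- $K_i$ is a nonempty convex set in a Hausdorff topological vector space $X_i$, and $K=\prod_{i\in I}K_i$ carries the product topology.
- $Y_i$ is a topological vector space. For $x\in K$, $C_i(x)\ne Y_i$ is a closed convex cone in $Y_i$ with nonempty interior. We put $\mathcal C_i=\bigcap_{x\in K}C_i(x)$.
- $D_i$ is a set, $F_i:K\to2^{D_i}$ has nonempty values, and $\psi_i:D_i\times K_i\times K_i\to Y_i$.

Let $x[y_i]$ denote the point $x$ with its $i$th component replaced by $y_i$. When $x$ and $y_i$ are given, we write
$$x_i^t=x_i+t(y_i-x_i),\qquad x^t=x[x_i^t]\qquad(0\le t\le1).$$
Define
$$\Psi_i(x,y_i)=\{\psi_i(u,x_i,y_i):u\in F_i(x)\},$$
$$V_i(x)=\{y_i\in K_i:\Psi_i(x,y_i)\subseteq-\operatorname{int}C_i(x)\},$$
$$V_i^+(x)=\{y_i\in K_i:\Psi_i(x,y_i)\cap(-\operatorname{int}C_i(x))\neq\emptyset\}.$$
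The problems are numbered as in [1].

**Problem P1** (general solution) Find $\bar x\in K$ with $V_i^+(\bar x)=\emptyset$ for every $i\in I$.

**Problem P2** (strong solution) Find $\bar x\in K$ and $\bar u_i\in F_i(\bar x)$ with $\psi_i(\bar u_i,\bar x_i,y_i)\notin-\operatorname{int}C_i(\bar x)$ for every $i\in I$ and $y_i\in K_i$.

**Problem P3** (weak solution) Find $\bar x\in K$ with $V_i(\bar x)=\emptyset$ for every $i\in I$.

A solution of P1 solves P2, and a solution of P2 solves P3. The following conditions are assumed only where they are named.

- **(A1)** The set $\{(x,w):w\in\operatorname{int}C_i(x)\}$ is open in $K\times Y_i$.
- **(A2)** For $x\in K$ and $u\in F_i(x)$, the function $f=\psi_i(u,x_i,\cdot)$ satisfies $f(x_i)\in\mathcal C_i$ and is $\mathcal C_i$-convex:
$$(1-\lambda)f(a)+\lambda f(b)-f((1-\lambda)a+\lambda b)\in\mathcal C_i\qquad(a,b\in K_i,\ 0\le\lambda\le1).$$
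- **(A3)** Either $C_i(x)\cap(-C_i(x))=\{0\}$ for all $x$, or $C_i(x)$ does not depend on $x_i$.
- **(A4)** There are a nonempty compact set $M\subseteq K$ and nonempty compact convex sets $N_i\subseteq K_i$ such that every $x\in K\setminus M$ satisfies $V_i(x)\cap N_i\ne\emptyset$ for some $i$.

Conditions (A1), (A2) and (A4) are the closed graph, convexity and coercivity conditions used in [1, Theorems 5.3 and 5.4]. Condition (A4) is automatic when all $K_i$ are compact. In contrapositive form, the generalized pseudomonotonicity assumed in those theorems reads
$$\Psi_i(y,x_i)\cap\operatorname{int}C_i(x)\ne\emptyset\ \Longrightarrow\ \Psi_i(x,y_i)\subseteq-\operatorname{int}C_i(x)\qquad(x,y\in K).\tag{1}$$

**Remark 2.1** Under the hypotheses of [1, Proposition 5.1], Problem P3 is equivalent to the Minty problem
$$\Psi_i(y,\bar x_i)\cap\operatorname{int}C_i(\bar x)=\emptyset\qquad(i\in I,\ y\in K).$$
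For constant cones, the $i$th of these conditions involves only the unknown $\bar x_i$, so the system is uncoupled. Even the bilinear zero-sum game on $[-1,1]^2$, with $F_1(x)=\{x_2\}$, $F_2(x)=\{-x_1\}$, $\psi_i(u,a,b)=u(b-a)$ and $C_i=\mathbb R_+$, violates (1). To see this, take $i=1$, $x=(0,1)$ and $y=(1,-1)$.

**Remark 2.2** Theorems 5.3 and 5.4 of [1] also require $\psi_i(s,x_i^t,z_i)=(1-t)\psi_i(s,x_i,z_i)$ for all $x_i,y_i,z_i$. At $t=1$ this forces $\psi_i=0$. The proofs there use only the case $z_i=y_i$, so we read the condition as
$$\psi_i(s,x_i^t,y_i)=(1-t)\psi_i(s,x_i,y_i)\qquad(s\in D_i,\ x_i,y_i\in K_i,\ 0\le t\le1).\tag{2}$$
We need (2) only for the comparison in Corollary 5.1.

## 3 Preliminaries

If $C$ is a convex cone with nonempty interior, different from the whole space, then
$$C+\operatorname{int}C\subseteq\operatorname{int}C,\qquad\operatorname{int}C\cap(-C)=\emptyset.$$
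In particular, $0\notin\operatorname{int}C$. The convex hull of a set $S$ is denoted by $\operatorname{co}S$. The convex hull of finitely many compact convex sets is compact, and finite-dimensional subspaces of $X_i$ have the Euclidean topology.

**Definition 3.1** A multivalued map $H$ is *upper semicontinuous* at $x$ if each open set containing $H(x)$ contains $H(x')$ for all $x'$ near $x$. It is *lower semicontinuous* at $x$ if each open set meeting $H(x)$ meets $H(x')$ for all $x'$ near $x$. Its *lower sections* are the sets $H^{-1}(y)=\{x:y\in H(x)\}$.

**Definition 3.2** A set $O\subseteq K$ is *compactly open* if $O\cap A$ is open in $A$ for every compact $A\subseteq K$.

Unions and finite intersections of compactly open sets are compactly open. Since segments are compact, a compactly open set containing $x$ contains $x^t$ for all small $t>0$.

**Theorem 3.1** (Kakutani [14]) *Let $\Delta$ be a nonempty compact convex subset of a Euclidean space. An upper semicontinuous map $\Delta\to2^\Delta$ with nonempty closed convex values has a fixed point.*

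**Theorem 3.2** (A case of Sion's theorem [15]) *Let $S$ and $T$ be nonempty convex subsets of topological vector spaces, with $S$ compact. If $f:S\times T\to\mathbb R$ is continuous and affine in each variable separately, then $\max_S\inf_Tf=\inf_T\max_Sf$.*

## 4 A Fixed Point Alternative

The maximal element theorem of [16], on which [1] rests, requires $x_i\notin\operatorname{co}P_i(x)$ everywhere. Quasimonotone problems do not provide this. We therefore use an alternative of the kind that Gale and Mas-Colell [17] proved for finitely many compact convex sets in Euclidean spaces. The usual proof takes continuous selections on the sets $\{x:P_i(x)\ne\emptyset\}$ and relies on their paracompactness; compare [18]. As this is unavailable here, we begin with an intersection lemma for sets that need not be closed.

**Lemma 4.1** *Let $A$ be a compact space. For $i\in I$, let $U_i\subseteq A$ be open, let $G_i\subseteq A$ be arbitrary, and let $T_i$ be a partially ordered set with least element $o_i$. Let $E_i(s_i)$, $s_i\in T_i$, be closed subsets of $A$ that decrease as $s_i$ increases, with $E_i(o_i)=A$.*

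*Call $s\in\prod_iT_i$ a profile if its support $\{i:s_i\ne o_i\}$ is finite, and put $E(s)=\bigcap_iE_i(s_i)$. Suppose that:*

(i) *$E(s)\ne\emptyset$ for every profile $s$;*

(ii) *for every $i$, every $s_i\in T_i$ and every closed set $Z$ of $A$ contained in $U_i$, there is $t_i\ge s_i$ with $Z\cap E_i(t_i)\subseteq G_i$.*

*Then the sets $S_i=(A\setminus U_i)\cup G_i$, $i\in I$, have a common point.*

*Proof* Order profiles componentwise and let $o=(o_i)$. Call $(J,Z)$ *admissible* if $J\subseteq I$, the set $Z\subseteq A$ is closed, $Z\subseteq S_j$ for all $j\in J$, and $Z\cap E(s)\ne\emptyset$ for every profile $s$ supported outside $J$. By (i), $(\emptyset,A)$ is admissible.

Order admissible pairs by increasing $J$ and decreasing $Z$. For a chain of such pairs, the union of the sets $J$ and the intersection of the sets $Z$ form an admissible pair, by compactness. Zorn's lemma gives a maximal pair $(J,Z)$. Since $Z=Z\cap E(o)\neq\emptyset$, it suffices to show that $J=I$. Suppose that $i_0\notin J$.

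For the rest of the proof, all profiles are supported outside $J$. Call a pair $(s,B)$, consisting of a profile and a closed set $B\subseteq Z$, *safe* if $B\cap E(t)\ne\emptyset$ for every profile $t\ge s$. The pair $(o,Z)$ is safe.

*Claim.* If $(s,B)$ is safe and $i\notin J$, there is a safe pair $(s',B')$ with $s'\ge s$ and $B'\subseteq B\cap S_i$.

If $(s,B\setminus U_i)$ is safe, take this pair. Otherwise $B\cap E(t)\subseteq U_i$ for some profile $t\ge s$. By (ii), there is $s_i'\ge t_i$ with $B\cap E(t)\cap E_i(s_i')\subseteq G_i$. Put $s_j'=t_j$ for $j\ne i$ and $B'=B\cap E(s')$. Then $B'\subseteq G_i$, and $B'\cap E(r)=B\cap E(r)\ne\emptyset$ for every profile $r\ge s'$. This proves the claim.

Start from $(s^0,B^0)=(o,Z)$. Given a safe pair $(s^n,B^n)$, let $J_n$ consist of $i_0$ and the support of $s^n$. Applying the claim once for each member of this finite set, we obtain a safe pair $(s^{n+1},B^{n+1})$ with
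$$B^{n+1}\subseteq B^n\cap\bigcap_{i\in J_n}S_i.$$
Put $J'=J\cup\bigcup_nJ_n$ and $Z'=\bigcap_nB^n$. Then $Z'\subseteq S_i$ for all $i\in J'$.

Let $r$ be a profile supported outside $J'$. For each $n$, the supports of $r$ and $s^n$ are disjoint, so some profile $t$ satisfies $t\ge r$ and $t\ge s^n$. Hence $B^n\cap E(r)\supseteq B^n\cap E(t)\ne\emptyset$. By compactness, $Z'\cap E(r)\ne\emptyset$. Thus $(J',Z')$ is admissible, which contradicts maximality. □

Now let $P_i:K\to2^{K_i}$, $i\in I$, have compactly open lower sections, and let $A\subseteq K$ be nonempty and compact. A *list for $i$ over $A$* is a finite, possibly empty, sequence
$$s_i=((y^1,g^1),\dots,(y^n,g^n))$$
of points $y^k\in K_i$ and continuous functions $g^k:A\to\mathbb R$ such that
$$g^k(x)\ge0\ \Longrightarrow\ y^k\in P_i(x).\tag{3}$$
An *extension* of a list is obtained by appending finitely many pairs at its end. Let $E_i(s_i)$ be the set of $x\in A$ such that, for every $m\le n$,
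$$g^m(x)>0\ \Longrightarrow\ x_i\in\operatorname{co}\{y^k:k\le m,\ g^k(x)\ge0\}.\tag{4}$$

**Lemma 4.2**

(a) *The set $E_i(s_i)$ is closed, decreases under extension, and equals $A$ for the empty list.*

(b) *Let $Q\subseteq K_i$, and let $Z\subseteq A$ be a closed set on which $P_i(x)\cap Q\neq\emptyset$. Every list has an extension $t_i$, with new points in $Q$, such that $x_i\in\operatorname{co}P_i(x)$ for all $x\in Z\cap E_i(t_i)$.*

(c) *Let $A=\prod_iL_i$ with $L_i\subseteq K_i$ compact and convex. If the points of each $s_i$ lie in $L_i$ and only finitely many $s_i$ are nonempty, then $\bigcap_iE_i(s_i)\ne\emptyset$.*

(d) *Let $L\subseteq K$ be nonempty and compact. For every list over $A$ there is a list over $L$ with the same points, whose functions agree with the given ones on $A\cap L$.*

*Proof* (a) For fixed $m$, the set where (4) holds is the union of $\{g^m\le0\}$ and the finitely many closed sets
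$$\{x\in A:g^k(x)\ge0\text{ for all }k\in\sigma,\ x_i\in\operatorname{co}\{y^k:k\in\sigma\}\},\qquad\emptyset\ne\sigma\subseteq\{1,\dots,m\}.$$
The other assertions are immediate.

(b) For $x\in Z$ choose $y\in P_i(x)\cap Q$. Urysohn's lemma gives a continuous $g$ on $A$ with $g(x)=1$ and $g=-1$ on $A\setminus P_i^{-1}(y)$. Finitely many of the sets $\{g>0\}$ cover $Z$. Append the corresponding pairs $(y,g)$ and use (3) and (4).

(c) Let $J$ be the set of indices with nonempty lists. We may assume $J\ne\emptyset$. Fix a point of $L_j$ for each $j\notin J$. For $i\in J$, let $\Delta_i$ be the convex hull of the points of $s_i$. We regard $\Delta=\prod_{i\in J}\Delta_i$ as a subset of $A$.

For $x\in\Delta$ and $i\in J$, put $\Phi_i(x)=\Delta_i$ if no function of $s_i$ is positive at $x$. Otherwise let $m(x)$ be the first index with $g^{m(x)}(x)>0$, and put
$$\Phi_i(x)=\operatorname{co}\{y^k:k\le m(x),\ g^k(x)\ge0\}.$$
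These sets are nonempty, closed and convex. Strict signs of the $g^k$ persist near $x$, so $\Phi_i(x')\subseteq\Phi_i(x)$ for $x'$ near $x$. By Theorem 3.1, $\prod_{i\in J}\Phi_i$ has a fixed point. This point satisfies (4) for all $i$ and $m$.

(d) Let $(y,g)$ be a pair of the list. By Tietze's theorem, extend $g|_{A\cap L}$ to a continuous function $g_1$ on $L$. The closed set $Z=\{x\in L:g_1(x)\ge0,\ y\notin P_i(x)\}$ is disjoint from $A\cap L$ by (3). Choose a continuous $h:L\to[0,1]$ equal to $0$ on $A\cap L$ and to $1$ on $Z$. For $c>\max|g_1|$, the pair $(y,g_1-ch)$ has the required properties. □

**Theorem 4.1** *Let $P_i:K\to2^{K_i}$, $i\in I$, have compactly open lower sections. Suppose that there are a nonempty compact set $M\subseteq K$ and nonempty compact convex sets $N_i\subseteq K_i$ such that each $x\in K\setminus M$ admits an index $i$ with*
$$x_i\notin\operatorname{co}P_i(x)\quad\text{and}\quad P_i(x)\cap\operatorname{co}(N_i\cup\{x_i\})\ne\emptyset.\tag{5}$$
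*Then there is $\bar x\in M$ such that, for each $i\in I$, either $P_i(\bar x)=\emptyset$ or $\bar x_i\in\operatorname{co}P_i(\bar x)$.*

*Proof* We apply Lemma 4.1 with $A=M$, with $T_i$ the set of lists over $M$ ordered by extension, and with
$$U_i=\{x\in M:P_i(x)\ne\emptyset\},\qquad G_i=\{x\in M:x_i\in\operatorname{co}P_i(x)\}.$$
In view of Lemma 4.2(a) and (b), it remains to show that $E(s)\ne\emptyset$ for every profile $s$.

Let $L_i$ be the convex hull of $N_i$ and the points of $s_i$. Then $L=\prod_iL_i$ is compact. By Lemma 4.2(d), transfer each $s_i$ to a list $s_i'$ over $L$, and put $A'=\bigcap_iE_i(s_i')\subseteq L$.

We use Lemma 4.1 a second time, on the compact space $A'$. The $i$th ordered set now consists of the extensions $t_i$ of $s_i'$ with points in $L_i$, and its least element is $s_i'$. The closed sets are $E_i(t_i)\cap A'$, and
$$U_i'=\{x\in A':P_i(x)\cap L_i\ne\emptyset\},\qquad G_i'=\{x\in A':x_i\in\operatorname{co}P_i(x)\}.$$
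A profile in this setting still has only finitely many nonempty lists, so Lemma 4.2(c) gives hypothesis (i). Lemma 4.2(b) with $Q=L_i$ gives (ii).

We obtain $x\in A'$ such that, for each $i$, either $P_i(x)\cap L_i=\emptyset$ or $x_i\in\operatorname{co}P_i(x)$. Since $\operatorname{co}(N_i\cup\{x_i\})\subseteq L_i$, no index satisfies (5). Therefore $x\in M$. The lists $s_i$ and $s_i'$ agree on $M\cap L$, so $x\in E(s)$. □

## 5 Existence Results

For $x\in K$ and $y_i\in K_i$, put
$$R_i(x)=\{z_i\in K_i:\Psi_i(x,z_i)\subseteq-C_i(x)\},$$
$$\Omega_i(y_i)=\{x\in K:\Psi_i(x[y_i],x_i)\cap\operatorname{int}C_i(x)\ne\emptyset\},$$
$$\Omega_i^w(y_i)=\{x\in K:\Psi_i(x[y_i],x_i)\subseteq\operatorname{int}C_i(x)\}.$$
All properties of $F_i$ below are understood with respect to $\psi_i$ and $C_i$.

**Definition 5.1** The map $F_i$ is called:

(i) *quasimonotone in its own variable* if $\Omega_i(y_i)\subseteq R_i^{-1}(y_i)$ for every $y_i\in K_i$;

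(ii) *securely quasimonotone* if for every $y_i\in K_i$ there is a compactly open set $O$ with $\Omega_i(y_i)\subseteq O\subseteq R_i^{-1}(y_i)$;

(iii) *securely pseudomonotone* if (ii) holds with $V_i$ in place of $R_i$.

Replacing $\Omega_i$ by the smaller set $\Omega_i^w$ in (i) and (ii), we obtain the less restrictive notions *weakly quasimonotone in its own variable* and *securely weakly quasimonotone*.

Property (i) is vector quasimonotonicity, as in [9, 10], with the other variables frozen. Property (ii) asks that its nonstrict conclusion persist at nearby points. The name and the idea of persistence are borrowed from Reny's payoff security [19].

**Definition 5.2** For $x\in K$, $y_i\in K_i$ and $t\in(0,1)$, consider the condition
$$\Psi_i(x^t,x_i)\ \text{ contains a point of }\ \operatorname{int}C_i(x)\setminus(-C_i(x^t)).\tag{6}$$
The map $F_i$ is called:

(i) *upper sign-continuous* if, whenever $y_i\in V_i(x)$, there are arbitrarily small $t>0$ satisfying (6);

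(ii) *strongly upper sign-continuous* if these $t$ can be chosen so that also $\Psi_i(x^t,x_i)\subseteq\operatorname{int}C_i(x)$;

(iii) *lower sign-continuous* if (i) holds with $V_i^+$ in place of $V_i$.

These are versions for moving cones of the sign continuity of Hadjisavvas [20]. The next two lemmas give sufficient conditions for the properties just defined.

**Lemma 5.1** *Assume* (A1).

(a) *Let $\psi_i$ be continuous in its third argument. If* (1) *holds, then $F_i$ is securely pseudomonotone. If* (1) *holds with $-C_i(x)$ in place of $-\operatorname{int}C_i(x)$, then $F_i$ is securely quasimonotone.*

(b) *Let $F_i$ be quasimonotone in its own variable. If, for each $y_i$, the map $H(x)=\Psi_i(x[y_i],x_i)$ is lower semicontinuous on every compact subset of $K$, then $F_i$ is securely quasimonotone.*

(c) *Let $F_i$ be weakly quasimonotone in its own variable. If each such map $H$ has compact values and is upper semicontinuous on every compact subset of $K$, then $F_i$ is securely weakly quasimonotone.*

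*Proof* (a) Given $y_i$, let $O$ be the union of the sets
$$\{x\in K:\psi_i(v,y_i,x_i)\in\operatorname{int}C_i(x)\},\qquad v\in F_i(z[y_i]),\ z\in K.$$
This set is open and contains $\Omega_i(y_i)$. By the assumed implication, it is contained in $V_i^{-1}(y_i)$ or in $R_i^{-1}(y_i)$, respectively.

(b) Let $A$ be compact, $x\in A\cap\Omega_i(y_i)$ and $w\in H(x)\cap\operatorname{int}C_i(x)$. By (A1), some open neighborhood $W$ of $w$ lies in $\operatorname{int}C_i(x')$ for all $x'$ near $x$. For $x'\in A$ near $x$, the set $H(x')$ meets $W$. Hence $\Omega_i(y_i)$ is compactly open and can serve as $O$.

(c) Let $A$ be compact and $x\in A\cap\Omega_i^w(y_i)$. By (A1) and the compactness of $H(x)$, some open set $W\supseteq H(x)$ lies in $\operatorname{int}C_i(x')$ for all $x'$ near $x$. For $x'\in A$ near $x$, we have $H(x')\subseteq W$. Hence $\Omega_i^w(y_i)$ is compactly open and can serve as $O$. □

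We shall use two hemicontinuity conditions in the own variable.

- **(U)** If $y_i\in V_i(x)$, then $\Psi_i(x^t,y_i)\subseteq-\operatorname{int}C_i(x)$ for all small $t>0$.
- **(L)** If $y_i\in V_i^+(x)$, then $\Psi_i(x^t,y_i)$ meets $-\operatorname{int}C_i(x)$ for all small $t>0$.

They hold if the maps $t\mapsto\Psi_i(x^t,y_i)$ are upper, respectively lower, semicontinuous at $0$.

**Lemma 5.2** *Assume* (A2). *Then every $R_i(x)$ is convex. Suppose also that either $F_i$ is securely pseudomonotone, or* (A3) *holds and $F_i$ is securely quasimonotone.*

(a) *Condition* (U) *implies strong upper sign continuity. Under* (A3), *secure weak quasimonotonicity suffices for this.*

(b) *Condition* (L) *implies lower sign continuity.*

*Proof* Convexity of $R_i(x)$ follows from (A2) and $\mathcal C_i\subseteq C_i(x)$.

Let $y_i\in V_i(x)$ in case (a), and $y_i\in V_i^+(x)$ in case (b). For $0<t<\tau\le1$ and $v\in F_i(x^t)$, condition (A2) gives
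$$\Big(1-\frac t\tau\Big)\psi_i(v,x_i^t,x_i)+\frac t\tau\,\psi_i(v,x_i^t,x_i^\tau)\in\mathcal C_i.\tag{7}$$
First take $\tau=1$, as in [1, Lemma 5.2]. We see that $\psi_i(v,x_i^t,y_i)\in-\operatorname{int}C_i(x)$ implies $\psi_i(v,x_i^t,x_i)\in\operatorname{int}C_i(x)$. Hence there is $\delta\in(0,1)$ such that, for $0<t\le\delta$, the set $\Psi_i(x^t,x_i)$ lies in $\operatorname{int}C_i(x)$ in case (a), and meets it in case (b).

For such $t$, choose $v\in F_i(x^t)$ with $w=\psi_i(v,x_i^t,x_i)\in\operatorname{int}C_i(x)$. It remains to show that $w\notin-C_i(x^t)$ when $t$ is small. This is clear if the cone does not depend on $x_i$.

Otherwise, note that $x\in\Omega_i(x_i^\delta)$, and that $x\in\Omega_i^w(x_i^\delta)$ in case (a). For small $t<\delta$, the point $x^t$ therefore lies in the set $O$ which Definition 5.1 associates with $x_i^\delta$. Thus $\psi_i(v,x_i^t,x_i^\delta)\in-C_i(x^t)$, and (7) with $\tau=\delta$ gives $w\in C_i(x^t)$. As $w\ne0$, this settles the case of pointed cones. In the securely pseudomonotone case, the same argument gives $w\in\operatorname{int}C_i(x^t)$, which again excludes $w\in-C_i(x^t)$. □

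We come to the main theorem. Its proof uses an observation of Aussel and Hadjisavvas [8]: when the convex hull condition in the KKM argument fails for a quasimonotone operator, the failure produces a local Minty solution. Theorem 4.1 allows this case distinction to be made for every index separately, at one common point.

**Theorem 5.1** *Assume* (A4), *and suppose that for each $i\in I$:*

(i) *$R_i(x)$ is convex for all $x\in K$;*

(ii) *either $F_i$ is securely quasimonotone and upper sign-continuous, or it is securely weakly quasimonotone and strongly upper sign-continuous.*

*Then Problem* P3 *has a solution in $M$.*

*Proof* Define
$$P_i(x)=\{z_i\in K_i:\ x\in O\subseteq R_i^{-1}(z_i)\text{ for some compactly open }O\}.$$
Each lower section of $P_i$ is a union of compactly open sets, and so is compactly open. Suppose that $z_i,z_i'\in P_i(x)$, with corresponding sets $O,O'$. By (i), $O\cap O'\subseteq R_i^{-1}(z_i'')$ for every $z_i''\in[z_i,z_i']$. Hence $P_i(x)$ is convex.

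We claim that
$$y_i\in V_i(x)\ \Longrightarrow\ x_i\notin P_i(x)\ \text{ and }\ x_i^t\in P_i(x)\text{ for some }t\in(0,1].\tag{8}$$
Let $y_i\in V_i(x)$. Sign continuity gives $t\in(0,1)$ with $x\in\Omega_i(x_i^t)$ in the first case of (ii), and with $x\in\Omega_i^w(x_i^t)$ in the second. In both cases Definition 5.1 yields $x_i^t\in P_i(x)$.

If $x_i\in P_i(x)$, then $x\in O\subseteq R_i^{-1}(x_i)$ for some compactly open $O$. For all small $t>0$ we then have $x^t\in O$, and so $\Psi_i(x^t,x_i)\subseteq-C_i(x^t)$. This is impossible, since (6) holds for arbitrarily small $t$. Thus (8) is proved.

For $x\notin M$, condition (A4) provides $i$ and $y_i\in V_i(x)\cap N_i$, and then (8) gives (5). By Theorem 4.1, there is $\bar x\in M$ such that, for each $i$, either $P_i(\bar x)=\emptyset$ or $\bar x_i\in P_i(\bar x)$. By (8), each of these alternatives forces $V_i(\bar x)=\emptyset$. □

**Theorem 5.2** *For each $i\in I$, let $R_i$ have convex values and let $F_i$ be securely quasimonotone and lower sign-continuous. Assume* (A4), *or only its weaker form with $V_i^+$ in place of $V_i$. Then Problem* P1, *and hence Problem* P2, *has a solution in $M$.*

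*Proof* Take the same maps $P_i$. If $y_i\in V_i^+(x)$, then (6) holds for arbitrarily small $t$. The preceding argument therefore proves (8) with $V_i^+$ in place of $V_i$. Coercivity again gives (5), and the point furnished by Theorem 4.1 satisfies $V_i^+(\bar x)=\emptyset$ for all $i$. □

**Remark 5.1** Nonmonotone components may be mixed in. In Theorem 5.1, an index $i$ is exempt from (i) and (ii) if $V_i$ has convex values and compactly open lower sections, and $x_i\notin V_i(x)$ for all $x$. Indeed, $P_i=V_i$ then satisfies (8). The same holds in Theorem 5.2 with $V_i^+$. These are the properties of $V_i^+$ verified in the proof of [1, Theorem 5.1].

The next result is stated directly in terms of the data.

**Theorem 5.3** *Assume* (A1)–(A3) *for each $i\in I$, and assume* (A4). *Let each $F_i$ be quasimonotone in its own variable, and consider the maps*
$$x\mapsto\{\psi_i(v,y_i,x_i):v\in F_i(x[y_i])\},\qquad y_i\in K_i.\tag{9}$$

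(a) *Suppose that, for each $i$, condition* (U) *holds and, on compact subsets of $K$, the maps* (9) *are either all lower semicontinuous or all upper semicontinuous with compact values. Then Problem* P3 *has a solution. For indices of the second kind, weak quasimonotonicity in the own variable suffices.*

(b) *Suppose that, for each $i$, condition* (L) *holds and the maps* (9) *are lower semicontinuous on compact subsets of $K$. Then Problem* P1 *has a solution.*

*Proof* Lemma 5.1(b) and (c) give the secure monotonicity properties. Lemma 5.2 gives convexity and sign continuity. Now apply Theorem 5.1 for (a) and Theorem 5.2 for (b). □

In (9), the own variable of $F_i$ is frozen at $y_i$. Thus the only continuity required of $F_i$ in that variable is continuity along segments, in the form (U) or (L).

**Corollary 5.1** *Assume* (A4). *For each $i$, assume* (A1), (A2), (2), *and continuity of $\psi_i$ in its third argument. Suppose that, for each $i$, either* (1) *holds, or* (A3) *holds and* (1) *holds with $-C_i(x)$ in place of $-\operatorname{int}C_i(x)$.*

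(a) *If all maps $t\mapsto\psi_i(F_i(x^t),x_i,y_i)$ are upper semicontinuous at $0$, then Problem* P3 *has a solution.*

(b) *Let each $D_i$ lie in a normed space and each $\psi_i$ be continuous in its first argument. If the Hausdorff distance between $F_i(x^t)$ and $F_i(x)$ always tends to $0$ as $t\to0^+$, then Problem* P1 *has a solution.*

*Proof* By (2), $\Psi_i(x^t,y_i)=(1-t)\psi_i(F_i(x^t),x_i,y_i)$. In case (a), this gives (U). In case (b), the distance from any $u\in F_i(x)$ to $F_i(x^t)$ tends to $0$, and continuity in the first argument gives (L). Apply Lemmas 5.1(a) and 5.2, and then Theorem 5.1 or 5.2. □

**Remark 5.2** Part (a) contains [1, Theorem 5.3]. Part (b) contains [1, Theorem 5.4], whose proof uses continuity in the first argument through [1, Lemma 5.3]. It gives a general solution instead of a strong one, and it needs neither compact values nor that $X_i$ and $Y_i$ be Banach spaces.

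We next extend the theorem of [8] on weakly compact sets to arbitrary systems. Recall that an operator $T:K_i\to2^{X_i^*}$ is *quasimonotone* if $\langle u,b-a\rangle>0$ for some $u\in T(a)$ implies $\langle v,b-a\rangle\ge0$ for all $v\in T(b)$. It is upper sign-continuous in the sense of [20] if, for all $a,b\in K_i$,
$$\inf_{v\in T(a+t(b-a))}\langle v,b-a\rangle\ge0\ \text{ for all }t\in(0,1)\quad\Longrightarrow\quad\sup_{u\in T(a)}\langle u,b-a\rangle\ge0.\tag{10}$$

**Corollary 5.2** *For each $i\in I$, let $K_i$ be a nonempty weakly compact convex subset of a Banach space $X_i$, and let $F_i:K\to2^{X_i^*}$ have nonempty convex weak$^*$ compact values. Suppose that:*

(i) *for each $x$, the operator $y_i\mapsto F_i(x[y_i])$ is quasimonotone and satisfies* (10);

(ii) *for each $y_i$, the map $x\mapsto F_i(x[y_i])$ is lower semicontinuous from the product of the weak topologies to the norm topology.*

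*Then there are $\bar x\in K$ and $\bar u_i\in F_i(\bar x)$ such that $\langle\bar u_i,y_i-\bar x_i\rangle\ge0$ for all $i\in I$ and $y_i\in K_i$.*

*Proof* Give $X_i$ its weak topology, and take $Y_i=\mathbb R$, $C_i=\mathbb R_+$ and $\psi_i(u,a,b)=\langle u,b-a\rangle$. Condition (A4) holds, and the sets $R_i(x)$ are convex. By (ii) and the estimate
$$|\langle v',x_i'-y_i\rangle-\langle v,x_i-y_i\rangle|\le\|v'-v\|\operatorname{diam}K_i+|\langle v,x_i'-x_i\rangle|,$$
the maps (9) are lower semicontinuous. Lemma 5.1(b) shows that $F_i$ is securely quasimonotone.

If $y_i\in V_i(x)$, then $\max_{u\in F_i(x)}\langle u,y_i-x_i\rangle<0$. For any $\tau\in(0,1)$, apply (10) with $a=x_i$ and $b=x_i^\tau$. This gives $t\in(0,\tau)$ and $v\in F_i(x^t)$ with $\langle v,x_i-x_i^t\rangle>0$, which is (6).

Theorem 5.1 now gives $\bar x$ with $\max_{u\in F_i(\bar x)}\langle u,y_i-\bar x_i\rangle\ge0$ for all $i$ and $y_i$. Theorem 3.2 provides $\bar u_i$. □

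Moving constraints can be incorporated by the gluing device customary in the theory of abstract economies; see [21].

**Theorem 5.4** *For each $i\in I$, assume* (i) *and* (ii) *of Theorem* 5.1, *and let $A_i,B_i:K\to2^{K_i}$ satisfy the following conditions:*

(a) *$A_i$ has nonempty convex values and compactly open lower sections, and $A_i(x)\subseteq B_i(x)$ for all $x$;*

(b) *the set $\Gamma_i=\{x\in K:x_i\in B_i(x)\}$ is closed;*

(c) *if $x\in\Gamma_i$ and $y_i\in A_i(x)$, then $x_i^t\in A_i(x)$ for $0<t\le1$ (this is automatic when $A_i=B_i$).*

*Assume* (A4) *with $V_i(x)\cap A_i(x)$ in place of $V_i(x)$. Then there is $\bar x\in M$ such that $\bar x_i\in B_i(\bar x)$ and $V_i(\bar x)\cap A_i(\bar x)=\emptyset$ for all $i\in I$.*

*Proof* Take $P_i$ from the proof of Theorem 5.1. Put $\tilde P_i(x)=A_i(x)\cap P_i(x)$ for $x\in\Gamma_i$, and $\tilde P_i(x)=A_i(x)$ otherwise. The values are convex, and the lower sections
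$$\tilde P_i^{-1}(y_i)=A_i^{-1}(y_i)\cap\big(P_i^{-1}(y_i)\cup(K\setminus\Gamma_i)\big)$$
are compactly open.

If $x\notin\Gamma_i$, then $\tilde P_i(x)$ is nonempty and does not contain $x_i$. If $y_i\in V_i(x)\cap A_i(x)$, then $\tilde P_i(x)$ meets $[x_i,y_i]$ and does not contain $x_i$. This follows from (8) and (c) when $x\in\Gamma_i$, and from (a) otherwise. Thus Theorem 4.1 applies to the maps $\tilde P_i$, and neither of these two situations can occur at the resulting point. □

**Example 5.1** This example exhibits the obstacles described in the Introduction. Let $\Sigma=\operatorname{co}\{e_1,e_2,e_3\}\subseteq\mathbb R^3$. With indices taken modulo $3$, put
$$v_k=2e_{k+1}-e_{k-1},\qquad T(p)=\sum_{k=1}^3(p_k-0.9)^+v_k\qquad(p\in\Sigma).$$
At most one term of the sum is nonzero. If $p_k>0.9$ and $q_{k+1}>0.9$, then $\langle v_k,q-p\rangle>1.5$ and $\langle v_{k+1},q-p\rangle>0.6$. It follows that $\langle T(p),q-p\rangle$ and $\langle T(q),q-p\rangle$ never have opposite signs, so $T$ is quasimonotone. It has no Minty solution, because
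$$\sum_{k=1}^3\langle T(e_k),p-e_k\rangle=0.1>0\qquad(p\in\Sigma).$$

Let $B$ be the closed unit ball of an infinite-dimensional, possibly nonseparable, Hilbert space $H$. For an arbitrary $I$, take $X_i=\mathbb R^3\times H$ and $K_i=\Sigma\times B$. Define $S(p,b)=((1-\|b\|)T(p),0)$ and
$$F_i(x)=\{\theta_i(x)^+S(x_i)+\theta_i(x)^-(x_i-a_i(x))\}.$$
Here $\theta^\pm=\max\{\pm\theta,0\}$. The functions $\theta_i:K\to\mathbb R$ and $a_i:K\to X_i$ are independent of $x_i$ and continuous from the product of the weak topologies to the norm topology. Corollary 5.2 applies to this system.

The sets $K_i$ have empty interior. Wherever $\theta_i(x)>0$, the $i$th partial problem has no Minty solution. Its solution set is not weakly closed either: it contains $(e_1,b)$ whenever $\|b\|=1$, but not $(e_1,0)$, since $\langle v_1,e_3-e_1\rangle=-1$.

**Example 5.2** The semicontinuity assumption on the maps (9) cannot be omitted from Theorem 5.3. Consider the scalar system on $[0,1]^2$ with
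$$F_1(x)=\{x_1-\chi(x_2)\},\qquad F_2(x)=\{x_2-x_1\},$$
where $\chi=1$ on $[0,1/2)$ and $\chi=0$ on $[1/2,1]$. Each map is continuous and strongly monotone in its own variable. A solution would satisfy $x_1=\chi(x_2)$ and $x_2=x_1$, which is impossible.

## 6 Conclusions

The pseudomonotonicity of the whole family in [1] can be replaced by secure quasimonotonicity of the individual maps. Under convexity and coercivity, upper sign continuity then yields a weak solution and lower sign continuity yields a general solution. This holds for any index set and in arbitrary Hausdorff topological vector spaces. Under (A1)–(A4) and the continuity assumptions of Theorem 5.3, monotonicity need only be checked in the own variable, so coupled systems are covered.

The proofs do not pass through the Minty problem of the system, which Example 5.1 shows may be unsolvable. They produce one point at which each component solves its own partial Minty problem, either globally or locally, and sign continuity converts both cases into solutions of the original inequality.

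## References

1. Al-Homidan, S., Ansari, Q.H., Schaible, S.: Existence of solutions of systems of generalized implicit vector variational inequalities. J. Optim. Theory Appl. **134**, 515–531 (2007)
2. Ansari, Q.H., Schaible, S., Yao, J.C.: The system of generalized vector equilibrium problems with applications. J. Glob. Optim. **22**, 3–16 (2002)
3. Peng, J.-W., Zheng, X.-P.: System of generalized implicit vector quasivariational inequalities. J. Inequal. Appl. **2007**, Article ID 36845 (2007)
4. Lin, Z.: Existence of solutions to the system of generalized implicit vector quasivariational inequality problems. J. Inequal. Appl. **2009**, Article ID 654370 (2009)
5. Allevi, E., Gnudi, A., Konnov, I.V.: Generalized vector variational inequalities over product sets. Nonlinear Anal. **47**, 573–582 (2001)
6. Kassay, G., Kolumbán, J., Páles, Z.: Factorization of Minty and Stampacchia variational inequality systems. Eur. J. Oper. Res. **143**, 377–389 (2002)
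7. Inoan, D.: Factorization of quasi-variational relations systems. arXiv:1306.0143 (2013)
8. Aussel, D., Hadjisavvas, N.: On quasimonotone variational inequalities. J. Optim. Theory Appl. **121**, 445–450 (2004)
9. Bianchi, M., Hadjisavvas, N., Schaible, S.: Vector equilibrium problems with generalized monotone bifunctions. J. Optim. Theory Appl. **92**, 527–542 (1997)
10. Ansari, Q.H., Konnov, I.V., Yao, J.C.: On generalized vector equilibrium problems. Nonlinear Anal. **47**, 543–554 (2001)
11. Farajzadeh, A.P., Amini-Harandi, A., O'Regan, D.: Existence results for generalized vector equilibrium problems with multivalued mappings via KKM theory. Abstr. Appl. Anal. **2008**, Article ID 968478 (2008)
12. Aussel, D., Cao Van, K., Salas, D.: Quasi-variational inequality problems over product sets with quasi-monotone operators. SIAM J. Optim. **29**, 1558–1577 (2019)
13. Sultana, A., Valecha, S.: A class of quasi-variational inequalities with unbounded constraint maps: existence results and applications. arXiv:2301.05482 (2023)
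14. Kakutani, S.: A generalization of Brouwer's fixed point theorem. Duke Math. J. **8**, 457–459 (1941)
15. Sion, M.: On general minimax theorems. Pac. J. Math. **8**, 171–176 (1958)
16. Lin, L.J., Ansari, Q.H.: Collective fixed points and maximal elements with applications to abstract economies. J. Math. Anal. Appl. **296**, 455–472 (2004)
17. Gale, D., Mas-Colell, A.: An equilibrium existence theorem for a general model without ordered preferences. J. Math. Econ. **2**, 9–15 (1975)
18. Yannelis, N.C., Prabhakar, N.D.: Existence of maximal elements and equilibria in linear topological spaces. J. Math. Econ. **12**, 233–245 (1983)
19. Reny, P.J.: On the existence of pure and mixed strategy Nash equilibria in discontinuous games. Econometrica **67**, 1029–1056 (1999)
20. Hadjisavvas, N.: Continuity and maximality properties of pseudomonotone operators. J. Convex Anal. **10** (2003)
21. Borglin, A., Keiding, H.: Existence of equilibrium actions and of equilibrium: a note on the 'new' existence theorems. J. Math. Econ. **3**, 313–316 (1976)
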